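# A hierarchical edge of chaos in the stationary mean-field theory of a highly heterogeneous neural population

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neurons in one circuit can differ in time scale by orders of magnitude. For random recurrent networks it is known how this heterogeneity shifts the onset of activity, but much less is known about the activity itself. We solve the stationary mean-field equations of a tanh network containing slow neurons, such as neurons with graded-persistent activity, in the limit where their time scales are spread over infinitely many decades. The solution covers every coupling between the onset of activity and the threshold at which fast fluctuations alone would destabilize the silent state. For vanishing input, all solutions with full spectral support converge to a unique hierarchical state that is marginally stable on a continuum of time scales. The whole interval of couplings thus becomes an edge of chaos. An arbitrarily weak Gaussian input with power on all these time scales entrains the network once the spread is large enough. In the subsequent limit of weak input, the overlap of the responses to two inputs is set by the slowest band in which they differ. For a fixed range of time scales, by contrast, weak input fails to entrain. Relaxation to stationarity is not addressed.

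## I. Introduction

A large network that represents the history of its input must meet two requirements. It must respond to the same history in the same way, and it must keep different histories apart for a long time [1, 2]. In a homogeneous random network these requirements compete. Below a critical coupling the network forgets quickly. Above it the network is chaotic [3], and only an input of finite strength makes its response reliable [4–6]. For weak input, both requirements are met only near one value of the coupling, the edge of chaos.

The entorhinal cortex suggests another possibility. Its population activity represents elapsed time from seconds to hours [7]. Some of its neurons show graded-persistent activity (GPA), continuing to fire for minutes after their input has ended [8]. Motivated by these findings, Tomita and Teramae [9] developed a dynamical mean-field theory (DMFT) for networks in which a subset of neurons has slow positive feedback. They derived a coupling $g_c$ below which the stationary state is silent, and showed that GPA neurons lower it. Above $g_c$ their evidence was numerical. They proposed that the best state for temporal coding is an active network that its input holds just below the transition, and they left the theory of the driven network open.

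Here we determine the active state, with and without input, when the time scales of the slow neurons are very widely spread. In this limit the stationary DMFT reduces to an equation for one monotone function, together with a stability inequality. We derive both without an ansatz and prove that the solution for vanishing input is unique. In the GPA model, the network is then at the edge of chaos throughout $g_c<g<1$, which is the whole interval that the GPA neurons add to the active regime.

We next show that the proposed ideal state occurs at every coupling in this interval. Any input with power on all the slow time scales entrains the network when the spread is large enough. As the input weakens, the activity stays of order one and the network approaches the transition from below. The responses then form a hierarchical code, in which the slowest difference between two inputs determines their overlap.

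The paper is organized as follows. The Result section defines the model and states the theorems, all of which concern stationary solutions of the mean-field equations. The Discussion relates them to earlier work and describes their limits. The proofs are in the Methods.

## II. Result

### A. Network with a subset of slow neurons

Neuron $i$ has activity $x_i$ and receives the total input

$$h_i(t)=\sum_{k=1}^N J_{ik}\,\phi(x_k(t))+I_i(t),\qquad \phi=\tanh. \tag{1}$$

The couplings are independent $\mathcal N(0,g^2/N)$ variables. The external inputs $I_i$ are independent centered stationary Gaussian processes with covariance $\int e^{i\omega t}S_I(d\omega)$. We write $\|\cdot\|$ for the total mass of a measure and assume that the input power $\|S_I\|$ is finite.

A fraction $1-p$ of the neurons are normal and obey $\dot x=-x+h$. The remaining fraction $p\in(0,1]$ are slow, with rates $\gamma$ drawn from a distribution $\mu$ on $(0,1]$. We treat two models of slow neurons:

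$$\text{(P)}\quad \dot x=-x+a+h,\quad \dot a=-\gamma a+b\gamma x;\qquad\qquad \text{(L)}\quad \dot x=\gamma(-x+h). \tag{2}$$

Model (P) is the GPA neuron of Ref. [9] with feedback $\beta=b\gamma$, where $0<b<1$. Model (L) is the usual rate neuron with a heterogeneous time constant.

A normal neuron has power gain $1/(1+\omega^2)$. The gains of the slow neurons are

$$\text{(P)}\quad G_\gamma(\omega)=\frac{\omega^2+\gamma^2}{\omega^4+(1+2b\gamma+\gamma^2)\omega^2+(1-b)^2\gamma^2},\qquad \text{(L)}\quad G_\gamma(\omega)=\frac{\gamma^2}{\omega^2+\gamma^2}. \tag{3}$$

Each is close to a constant $A$ for $|\omega|\ll\gamma$ and to a smaller constant $B$ for $\gamma\ll|\omega|\ll1$. Here $(A,B)=((1-b)^{-2},1)$ in (P) and $(A,B)=(1,0)$ in (L). Define

$$g_c=(pA+1-p)^{-1/2},\qquad g_f=(pB+1-p)^{-1/2}. \tag{4}$$

The first is the transition point of Ref. [9]. The second is the corresponding threshold for fluctuations faster than the slow neurons. In model (P), $g_f=1$ is the transition point without GPA neurons. In model (L) with $p=1$, the interval $(g_c,g_f)$ is $(1,\infty)$.

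### B. Stationary mean-field equations

Let $\theta$ denote the type of a neuron and $\langle\cdot\rangle$ the population average. For centered jointly Gaussian $X,X'$ with variance $q$ and covariance $c$, the Hermite expansion gives

$$F(c;q):=\mathbb E\,\phi(X)\phi(X')=\sum_{n\ \rm odd}f_n(q)c^n,\qquad f_n(q)=\frac{[\mathbb E\,\phi^{(n)}(X)]^2}{n!}. \tag{5}$$

Primes on $F$ denote derivatives in $c$. DMFT replaces $h_i$ by a Gaussian process. In terms of its spectral measure $S$, the self-consistency condition of Ref. [9] is

$$S=S_I+\Psi_S(S),\qquad \Psi_S(Y)=g^2\Big\langle\sum_n f_n(q_\theta)\,(G_\theta Y)^{*n}\Big\rangle,\qquad q_\theta=\|G_\theta S\|, \tag{6}$$

where $*$ is convolution. This equation is our starting point.

A **state** is a finite symmetric solution of Eq. (6) whose support is the whole real line. A solution always exists, and every solution is a state if the support of $S_I$ contains an interval (see Methods). Without input, the support condition discards the silent, static and periodic solutions.

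To describe reliability, take two copies of the network with the same couplings, both in the state $S$. Their inputs share a component with spectral measure $Y_I\le S_I$ and are otherwise independent. The cross-spectrum $Y$ of their total inputs is a symmetric solution of

$$Y=Y_I+\Psi_S(Y),\qquad 0\le Y\le S. \tag{7}$$

We call $\|Y\|$ the **overlap**. Iteration from $Y=0$ increases to a smallest solution $Y_{\min}$. The network is **entrained** if, for identical inputs $Y_I=S_I$, the only solution is $Y=S$.

A small difference $E=S-Y$ is propagated by

$$\mathcal LE=g^2\Big\langle\sum_n nf_n(q_\theta)\,(G_\theta S)^{*(n-1)}*(G_\theta E)\Big\rangle. \tag{8}$$

Let $\rho$ be the spectral radius of $\mathcal L$ on finite signed measures. As in the usual two-copy analysis [3, 6], $\rho=1$ defines the edge of chaos. Unlike a Lyapunov exponent, $\rho$ is dimensionless, so a mere slowing of time does not change it.

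### C. Reduction for widely spread time scales

Define

$$\kappa(\mu)=\sup_{\gamma>0}\mu([\gamma,e\gamma]),\qquad \ell(\omega)=\mu\big((0,|\omega|]\big). \tag{9}$$

The time scales are widely spread when $\kappa$ is small. We call $\ell(\omega)$ the **level** of the frequency $\omega$. It is the fraction of slow neurons that are slower than $\omega$. For example, if $\log\gamma$ is uniform on $[-L,0]$ with $L\ge1$, then $\kappa=1/L$, and $\ell(1/\tau)=1-(\log\tau)/L$ for $1\le\tau\le e^L$. The **profile** of a measure $S$ is the function $u\mapsto S\{\ell\le u\}$ on $[0,1]$.

A **highly heterogeneous sequence** consists of distributions $\mu_j$, inputs $S_{I,j}$ and arbitrary corresponding states $S_j$, with $p,b,g$ fixed, such that:

- $\kappa(\mu_j)\to0$;
- the profiles of $S_{I,j}$ converge pointwise to a continuous function $D$ with $D(0)=0$.

We label a slow neuron by its rank $v$, uniform on $(0,1)$, so that its rate $\gamma_j(v)$ is the $v$-quantile of $\mu_j$. Put $m_\theta\equiv1$ for normal neurons. For a nondecreasing function $K$, define

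$$m_v(u)=\begin{cases}A,&u<v,\\ B,&u\ge v,\end{cases}\qquad c_\theta(u)=\int_{[0,u]}m_\theta\,dK,\qquad q_\theta=c_\theta(1). \tag{10}$$

**Theorem 1.** *Let $0<g<g_f$, and take a highly heterogeneous sequence. Every subsequence has a further subsequence along which the profiles of $S_j$ converge uniformly to a continuous function $K$ with $K(0)=0$. For all $u\in[0,1]$,*

$$K(u)=D(u)+g^2\big\langle F(c_\theta(u);q_\theta)\big\rangle, \tag{11}$$

$$M(u):=g^2\big\langle m_\theta(u)F'(c_\theta(u);q_\theta)\big\rangle\le1. \tag{12}$$

*Along this subsequence, $\rho_j\to\max_uM(u)$.*

The function $M(u)$ is the gain of the recurrent loop at level $u$, with slower fluctuations frozen and faster ones averaged out. For a silent network $M(0)=g^2/g_c^2$, so Eq. (12) extends the criterion of Ref. [9] to every time scale of an active network. The differential form of Eq. (11) is

$$(1-M)\,dK=dD. \tag{13}$$

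### D. Slow neurons hold the network at the edge of chaos

Let $C_j(t)=\int e^{i\omega t}S_j(d\omega)$ be the autocovariance of the total input.

**Theorem 2.** *Let $g_c<g<g_f$ and $D=0$.*

*(a) Equations (11) and (12) have exactly one continuous nondecreasing solution $K_*$ with $K_*(0)=0$. There is $u_*\in(0,1)$ such that $K_*$ is strictly increasing and $M=1$ on $[0,u_*]$, while $K_*$ is constant and $M<1$ on $(u_*,1]$.*

*(b) Along every highly heterogeneous sequence with $\|S_{I,j}\|\to0$, the profiles converge uniformly to $K_*$ and $\rho_j\to1$. If $\ell_j(1/\tau_j)\to u$, then*

$$\frac1{\tau_j}\int_0^{\tau_j}|C_j(t)-K_*(u)|^2\,dt\to0. \tag{14}$$

The network therefore builds up just enough activity on each level below $u_*$ to make that level marginal. The limit does not depend on the shape of $\mu_j$. In the sense of Eq. (14), the correlation at lag $\tau$ depends only on the fraction of neurons slower than $\tau$. For log-uniform rates it is a function of $\log\tau$.

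For strongly persistent neurons the solution is explicit.

**Corollary.** *In model (P), fix $0<g<1$ and let $b\uparrow1$. Let $Q$ be the unique positive solution of $Q=g^2p+g^2(1-p)F(Q;Q)$. Then $K_*$ converges uniformly to the function $K$ determined by*

$$\int_{K(u)}^Q\frac{c\,[1-g^2(1-p)F'(c;Q)]}{\sqrt{c^2-K(u)^2}}\,dc=g^2p\,(1-u). \tag{15}$$

*For $p=1$ this is the quarter circle $K(u)=g^2\sqrt{1-(1-u)^2}$.*

For $p=1$ and log-uniform rates, the normalized autocorrelation in these successive limits is thus $\sqrt{1-(\log\tau/L)^2}$.

### E. Weak input entrains the network and is encoded hierarchically

Let $D_1$ be continuous, with $D_1(0)=0$ and $dD_1\ge d_0\,du$ for some $d_0>0$. Such a profile has power on every level. For log-uniform rates, $1/f$ noise of power $\varepsilon$ on the band $e^{-L}\le|\omega|\le1$ has profile $\varepsilon D_1$ with $D_1(u)=u$.

**Theorem 3.** *Let $g_c<g<g_f$. For each $\varepsilon>0$, take a highly heterogeneous sequence with $D=\varepsilon D_1$.*

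*(a) For every $\varepsilon>0$, $\limsup_j\rho_j<1$, and the network is entrained for all large $j$.*

*(b) When $j\to\infty$ and then $\varepsilon\to0$, the profiles tend uniformly to $K_*$ and $\rho_j$ tends to $1$.*

*(c) Suppose that the profiles of the shared inputs $Y_{I,j}$ converge to $\varepsilon D_{12}$. Assume that $D_{12}=D_1$ on $[0,u_0]$, and that $dD_{12}\le r\,dD_1$ on some interval $(u_0,u_0')$, where $r<1$ and $0\le u_0<u_0'\le1$. Then, for any solutions $Y_j$ of Eq. (7),*

$$\lim_{\varepsilon\to0}\ \limsup_{j\to\infty}\ \big|\,\|Y_j\|-K_*(u_0)\big|=0. \tag{16}$$

Parts (a) and (b) say that an arbitrarily weak input controls activity of order one. By part (c), the overlap depends only on the slowest level at which the inputs differ. Agreement of the inputs on faster levels does not restore it. Because $K_*$ is strictly increasing on $[0,u_*]$, any level of first disagreement below $u_*$ can be read from the overlap.

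For three inputs, the levels of first disagreement satisfy $u_{13}\ge\min(u_{12},u_{23})$. When part (c) applies to each pair, the limiting overlaps obey the same ultrametric inequality.

### F. A fixed range of time scales does not suffice

If the input is weakened at a fixed spread, the conclusion is reversed.

**Proposition.** *Let $g>g_c$, and let $\mu$ be supported in $[\gamma_0,1]$ with $\gamma_0>0$. There are positive constants $\alpha,C,\varepsilon_0$, depending only on $g,p,b,\gamma_0$, with the following property. If $\|S_I\|\le\varepsilon_0$, every state has $\|S\|\ge\alpha$, whereas for identical inputs $\|Y_{\min}\|\le C\|S_I\|$.*

In particular, a network whose slow neurons share one time scale is active above $g_c$, but a sufficiently weak input does not entrain it.

## III. Discussion

We have solved the stationary DMFT of a network with widely spread time scales for $g_c<g<g_f$. The solution identifies a functional advantage of diversity. It provides reliable responses and sensitivity to slow differences in weak input at the same time, without tuning the coupling. The mechanism is that activity on one time scale saturates the neurons and lowers the gain seen by the others. When each narrow band of time scales holds only a small fraction of the neurons, the activity settles where no band is appreciably unstable.

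The closest work is that of Tomita and Teramae [9], from which we take the GPA model, the mean-field equation and the threshold $g_c$. Frequency-domain DMFT for neurons with slow variables was developed by Muscinelli et al. [10] and Beiran and Ostojic [11]. Stern et al. [12] and Zenari et al. [13] showed how heterogeneous self-couplings or degrees generate diverse time scales, and how these separate the components of a broadband input. Our results concern the collective state that such diversity produces. Other routes to marginal dynamics without tuning use gating [14], adaptive connections [15], or gain control with symmetric couplings [16]. Here each neuron is a fixed linear filter followed by tanh.

A monotone order parameter that is marginal wherever it increases is familiar from Parisi's solution of spin glasses [17] and from its dynamical counterparts [18, 19]. Uezu and Coolen [20] found a related structure in equilibrium networks whose synapses evolve on nested time scales. These theories guided the form of Eqs. (11) and (12). The present network has independent asymmetric couplings, and our derivation uses positivity of the power spectrum in place of a free energy. The uniqueness proof adapts the sliding method of Berestycki and Nirenberg [21].

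Several questions remain. We have not proved that a finite network relaxes to a stationary mean-field state, nor that this state is stable against time-dependent changes of the variances. The proofs give no rate in $\kappa$, so they do not say how many decades a given input strength requires. The range $g\ge g_f$, where fast chaos may coexist with the hierarchy, is also not treated.

## Methods

### Properties of the gains and the activation function

Every type of neuron satisfies $0<G_\theta\le G_\theta(0)\le A$ and $\omega^2G_\theta\le1$. By Eq. (3), slow neurons also satisfy $G_\gamma\le B+\gamma^2/\omega^2$. When $\gamma,\omega\to0$, the gain $G_\gamma(\omega)$ tends to $A$ if $\omega/\gamma\to0$, and to $B$ if $\gamma/\omega\to0$.

Gaussian integration by parts gives $\partial_c^kF=\mathbb E\,\phi^{(k)}(X)\phi^{(k)}(X')$. Hence, for $0\le c\le q$, the functions $F,F',F''$ are jointly continuous with values in $[0,1]$, and $F'>0$. In particular, $\|S\|\le\|S_I\|+g^2$, and

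$$\sum_n nf_n(q)q^n\le q,\qquad \sum_n n(n-1)f_n(q)q^{n-1}\le q. \tag{S1}$$

Thus the terms with $n>n_0$ contribute $O(1/n_0)$ to the mass of $\Psi_S(S)$ and to the norm of $\mathcal L$, uniformly for bounded input power. We may therefore take limits at fixed $n$.

The logistic density $\phi'/2$ is a mixture of centered Gaussian densities [22]. Indeed, its Fourier transform is

$$\frac{\pi k/2}{\sinh(\pi k/2)}=\prod_{n\ge1}\Big(1+\frac{k^2}{4n^2}\Big)^{-1}=\mathbb E\,e^{-\sigma k^2/2},$$

where $\sigma=\sum_n e_n/(2n^2)$ and the $e_n$ are independent unit exponential variables. With $\sigma'$ an independent copy of $\sigma$, a Gaussian integral gives

$$T(c,s):=F'(c;c+s)=\frac2\pi\,\mathbb E\Big[\big\{c(2s+\sigma+\sigma')+(s+\sigma)(s+\sigma')\big\}^{-1/2}\Big]. \tag{S2}$$

This shows that $T$ is strictly decreasing in each argument, and that $\lambda T(\lambda c,\lambda s)$ is strictly increasing in $\lambda\ge0$.

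Similarly, $\mathbb E\,\phi'(X)=\sqrt{2/\pi}\,\mathbb E[(q+\sigma)^{-1/2}]$. Its derivative in $q$ is $\frac12\mathbb E\,\phi'''(X)$, which is therefore negative. So $f_3$ is continuous and positive on $[0,\infty)$, and $F(\cdot\,;q)$ is strictly convex on $[0,q]$.

### Existence of states

For symmetric $S$, the second moment of $(G_\theta S)^{*n}$ is $nq_\theta^{n-1}\int\omega^2G_\theta\,dS$. Hence

$$\int\omega^2\,d\Psi_S(S)\le g^2\|S\|. \tag{S3}$$

The symmetric positive measures $U$ with $\|U\|\le g^2$ and $\int\omega^2dU\le g^2(g^2+\|S_I\|)$ form a convex, weakly compact set. The map $U\mapsto\Psi_S(S)$, with $S=S_I+U$, preserves this set. It is weakly continuous, because the Fourier transform of its value is $g^2\langle F(\int e^{i\omega t}G_\theta\,dS;q_\theta)\rangle$. The Schauder–Tychonoff theorem gives a solution of Eq. (6).

Since $f_3>0$ and $G_\theta>0$, the support of any solution is closed under $(\omega_1,\omega_2,\omega_3)\mapsto\omega_1+\omega_2-\omega_3$. If it contains an interval, it is therefore all of $\mathbb R$.

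### Levels of frequencies and of their sums

For $0<|\omega|\le|\omega'|$, the definition of $\kappa$ gives

$$\ell(\omega')-\ell(\omega)\le\kappa\,\big(1+\log|\omega'/\omega|\big). \tag{S4}$$

As $j\to\infty$, two frequencies whose levels differ by at least a fixed amount therefore have a ratio tending uniformly to zero. We also have $\ell_j(1)=1$ and $|\ell_j(\gamma_j(v))-v|\le\kappa(\mu_j)$. Two rules follow.

**Gain rule.** Suppose $\ell_j(\omega_j)\to u$, with $u\ne v$ in the case of a slow neuron of rank $v$. If $u<1$, then $G_{\theta,j}(\omega_j)\to m_\theta(u)$. If $u=1$, then $\limsup_j G_{\theta,j}(\omega_j)\le m_\theta(1)$.

**Maximum rule.** Fix $n$ and $\delta>0$. For large $j$, the level of $\omega_1+\dots+\omega_n$ is at most $\max_i\ell_j(\omega_i)+\delta$. It is at least $\max_i\ell_j(\omega_i)-\delta$ if one of the levels exceeds all the others by $\delta$.

For the second rule, note that the modulus of the sum is at most $n\max_i|\omega_i|$, and that in the separated case it is at least $\frac12\max_i|\omega_i|$ for large $j$.

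### Derivation of the limiting equations (Theorem 1)

Pass to a subsequence along which the images of $S_j$ under $\ell_j$ converge weakly to a measure $dK$ on $[0,1]$. Put $K(u)=dK([0,u])$. At this stage $dK$ may have atoms. We regard the $n$th term of Eq. (6) as a measure on tuples $(\omega_1,\dots,\omega_n)$, mapped to their sum.

**Step 1: there is no atom at $1$.** Fix $u<u'<1$. By the maximum rule, for large $j$ a sum of level greater than $u'$ needs at least one term of level at least $u$. By a union bound, such tuples have mass at most

$$g^2\big\langle F'(q_{\theta,j};q_{\theta,j})\,(G_{\theta,j}S_j)\{\ell_j\ge u\}\big\rangle.$$

Using $F'\le1$ and the gain rule, we obtain

$$dK((u',1])\le D(1)-D(u')+g^2\,[1-p+pB+pA(1-u)]\,dK([u,1]).$$

Letting $u,u'\uparrow1$ gives $dK(\{1\})\le(g/g_f)^2\,dK(\{1\})$, so this mass is zero.

The gain rule now shows that, for almost every $\theta$, the image of $G_{\theta,j}S_j$ converges weakly to $m_\theta\,dK$. In particular, $q_{\theta,j}\to q_\theta$.

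**Step 2: every level is stable.** Fix $u<u_1<u_2<1$ and an integer $n_0$. Put $\Lambda_j=\{\ell_j<u_1\}$ and $w=\gamma_j(u_2)$. Then $\sup\Lambda_j/w\to0$, and all levels in $[w,2w]$ tend to $u_2$.

Define $\psi(\omega)=\sin(\pi(\omega-w)/w)$ on $[w,2w]$ and $\psi=0$ elsewhere. Since $\psi$ dominates this sine on $[0,3w]$,

$$\tfrac12[\psi(\omega+\xi)+\psi(\omega-\xi)]\ge\cos(\pi\xi/w)\,\psi(\omega)\qquad(|\xi|\le w/2). \tag{S5}$$

Let $\mathcal L'$ be the part of Eq. (8) in which $n\le n_0$ and the $n-1$ factors $G_\theta S$ are restricted to $\Lambda_j$. The sum $\xi$ of these $n-1$ frequencies has a symmetric distribution. For large $j$, Eq. (S5) therefore shows that the adjoint satisfies $\mathcal L'^{\,T}\psi\ge\lambda_j\psi$, where

$$\lambda_j=g^2\cos\Big(\frac{\pi n_0\sup\Lambda_j}{w}\Big)\Big\langle\inf_{[w,2w]}G_{\theta,j}\ \sum_{n\le n_0}nf_n(q_{\theta,j})\big[(G_{\theta,j}S_j)(\Lambda_j)\big]^{n-1}\Big\rangle.$$

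It follows that $\mathcal L^T\psi\ge\lambda_j\psi$, and iteration gives $\rho_j\ge\lambda_j$.

In Eq. (6), keep only the tuples with $n\le n_0$ that have one frequency in $[w,2w]$ and all the others in $\Lambda_j$. These two sets are disjoint, so the $n$ positions of the distinguished frequency give disjoint events. Thus $S_j\ge\mathcal L'(S_j|_{[w,2w]})$, and

$$\int\psi\,dS_j\ge\lambda_j\int\psi\,dS_j.$$

The integral is positive because $S_j$ has full support. Hence $\lambda_j\le1$.

By Step 1, $\liminf_j(G_{\theta,j}S_j)(\Lambda_j)\ge c_\theta(u)$. Let $j\to\infty$, then $n_0\to\infty$, and then $u_2\downarrow u$. We obtain

$$M(u)\le1,\qquad M(u)\le\liminf_j\rho_j\qquad(0\le u<1). \tag{S6}$$

**Step 3: there are no atoms, and Eq. (11) holds.** For each tuple, record its levels $u_1,\dots,u_n$, their maximum $s$, and the level $o$ of the sum. Pass to a further subsequence along which these joint measures converge for every $n$. Let $\Gamma$ be the limiting measure of $(s,o)$, summed over $n$.

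By Eqs. (6) and (S1), the marginal of $o$ is $dK-dD$. The marginal of $s$ has distribution function

$$\Phi(u)=g^2\langle F(c_\theta(u);q_\theta)\rangle.$$

Let $\mathcal A$ be the set of atoms of $dK$. The limiting measure of $(u_1,\dots,u_n)$ is absolutely continuous with respect to $dK^{\otimes n}$. So the maximum is unique almost everywhere on $\{s\notin\mathcal A\}$.

For any $\delta>0$, consider the open set on which one level exceeds all the others by more than $\delta$ and $|o-s|>\delta$. By the maximum rule it has zero mass for large $j$, and hence in the limit. Consequently $o=s$ almost everywhere on $\{s\notin\mathcal A\}$. As $dD$ has no atoms,

$$dK(\mathcal A)=\Gamma\{o\in\mathcal A\}\le\Gamma\{s\in\mathcal A\}=d\Phi(\mathcal A). \tag{S7}$$

Now let $u\in\mathcal A$. By Step 1 we have $u<1$, so a positive fraction of the neurons has $m_\theta(u)>0$. The jump of $c_\theta$ at $u$ is $m_\theta(u)\,dK(\{u\})$. Strict convexity of $F$ and Eq. (S6) give

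$$d\Phi(\{u\})<M(u)\,dK(\{u\})\le dK(\{u\}).$$

Summing over $\mathcal A$ contradicts Eq. (S7) unless $\mathcal A$ is empty.

Thus $K$ is continuous, $K(0)=0$, and the profiles converge uniformly. Since $o=s$ almost everywhere, $K-D=\Phi$, which is Eq. (11). The chain rule gives Eq. (13). The function $M$ is now continuous, so Eq. (S6) extends to $u=1$.

**Step 4: the spectral radius.** Fix $R>0$ and put $V_j=e^{-R\ell_j}$. The norm $\int V_j\,d|E|$ is equivalent to total variation, so

$$\rho_j\le\sup_\omega\frac{\mathcal L^TV_j(\omega)}{V_j(\omega)}.$$

Choose $\omega_j$ within $1/j$ of this supremum. Along any subsequence we may assume that $\ell_j(\omega_j)\to u$.

The numerator integrates $V_j(\omega_j+\xi_1+\dots+\xi_{n-1})$ over $n-1$ further frequencies. Ratios of values of $V_j$ are at most $e^R$, and $dK$ has no atoms. Tuples with nearly equal levels are therefore negligible, and the maximum rule applies to the rest.

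Fix $\delta>0$. The limiting ratio of weights is at most $1$ if all the $\xi_i$ have level at most $u^+=\min(u+\delta,1)$. Otherwise it is at most $e^{-R\delta}$. Using the gain rule and $F''\le1$, we find along this subsequence

$$\begin{aligned}\limsup_j\rho_j&\le g^2\langle m_\theta(u)F'(c_\theta(u^+);q_\theta)\rangle+g^2Ae^{-R\delta}\\ &\le M(u)+g^2A^2[K(u^+)-K(u)]+g^2Ae^{-R\delta}.\end{aligned}$$

Take the supremum over $u$, let $R\to\infty$, and then let $\delta\to0$. Since $K$ is uniformly continuous, $\limsup_j\rho_j\le\max M$. Together with Eq. (S6), this proves the theorem. ∎

We record two bounds for later use. Since $F'\le1$ and $F'(c_\theta(u);q_\theta)$ is nondecreasing in $u$,

$$M(u)\le(g/g_f)^2+g^2pA(1-u),\qquad M(u')\ge M(u)-g^2pA(u'-u)\quad(u'>u). \tag{S8}$$

### Derivation of the spontaneous state (Theorem 2)

**Existence and shape.** Apply Theorem 1 to inputs with full support and power $1/j$. This gives a solution with $D=0$.

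Let $K$ be any solution. On an interval $[u,u']$ where $K$ is constant, all the $c_\theta$ are constant, and

$$M(u)-M(u')=g^2p(A-B)\int_u^{u'}F'(c_v(u);q_v)\,dv>0. \tag{S9}$$

By Eq. (13), $K$ is constant on each component of the relatively open set $\{M<1\}$. Since $M$ decreases there, such a component must extend to $u=1$. Equation (S8) gives $M(1)<1$. Also $K\not\equiv0$, because otherwise $M(0)=g^2/g_c^2>1$. Hence $\{M<1\}=(u_*,1]$ for some $u_*\in(0,1)$. On $[0,u_*]$ we have $M=1$, so Eq. (S9) shows that $K$ is strictly increasing there.

**Uniqueness.** With $Q=K(1)$ and $k=K(u)$, the definition of $M$ reads

$$\begin{aligned}\frac{M[K](u)}{g^2}={}&(1-p)\,T(k,Q-k)+pB\int_0^uT\big((A-B)K(v)+Bk,\ B(Q-k)\big)\,dv\\&+pA\int_u^1T\big(Ak,\ (A-B)(K(v)-k)+B(Q-k)\big)\,dv.\end{aligned} \tag{S10}$$

We use this formula to define $M[K]$ for every continuous nondecreasing $K\ge0$. Because $T$ is decreasing,

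$$K\ge\tilde K\ \text{ on }[0,1]\ \text{ and }\ K(u)=\tilde K(u)\quad\Longrightarrow\quad M[K](u)\le M[\tilde K](u). \tag{S11}$$

Define the shift $K_t(u)=K(\min(u+t,1))$. For $t>0$, $u+t\le1$ and $k=K(u+t)$, a change of variables in Eq. (S10) gives

$$M[K_t](u)-M[K](u+t)\ge g^2pt\,\big[A\,T(Ak,A(Q-k))-B\,T(Bk,B(Q-k))\big]>0. \tag{S12}$$

The last inequality is the scaling property of Eq. (S2).

Let $K$ and $\tilde K$ be two solutions, with $K(1)\ge\tilde K(1)$, and let $u_*$ belong to $K$. Since $K_1\equiv Q\ge\tilde K$, there is a smallest $t\in[0,1]$ with $K_t\ge\tilde K$.

Suppose $t>0$. Then there are $t_i\uparrow t$ and $u_i\to u$ with $K_{t_i}(u_i)<\tilde K(u_i)\le Q$. This forces $u_i+t_i<u_*$. In the limit, $u+t\le u_*$ and $K_t(u)=\tilde K(u)$. Equations (S11) and (S12) then give

$$M[\tilde K](u)\ge M[K_t](u)>M[K](u+t)=1,$$

which contradicts Eq. (12).

Thus $t=0$ and $K\ge\tilde K$. Both functions vanish at $0$, and $M[K](0)=M[\tilde K](0)=1$. Strict monotonicity of $T$ in the last integral of Eq. (S10) now forces $K=\tilde K$.

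**Convergence.** Uniqueness and Theorem 1 give convergence of the profiles and $\rho_j\to1$.

For Eq. (14), split $S_j$ into the levels below $u-\delta$, those within $\delta$ of $u$, and those above $u+\delta$. On the first part, $e^{i\omega t}\to1$ uniformly for $0\le t\le\tau_j$. The limiting mass of the second part vanishes as $\delta\to0$.

The mean square over $[0,\tau_j]$ of the contribution of the third part is at most

$$\iint\min\Big(1,\frac{2}{|\omega-\omega'|\tau_j}\Big)\,S_j(d\omega)\,S_j(d\omega'),$$

with both integrals restricted to that part. If the levels of $\omega$ and $\omega'$ differ by more than $\delta'$, the integrand tends uniformly to zero. The limiting mass of the other pairs vanishes as $\delta'\to0$, because $K_*$ is continuous. Letting $\delta\to0$ proves Eq. (14). ∎

### Analytical expression for strongly persistent neurons (Corollary)

Here $B=1$ and $A\to\infty$, so eventually $g>g_c$. Since $K_*\le g^2$, we may pass to a subsequence with a pointwise limit $K$. Put $Q=K(1)$.

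Equation (S2) and Jensen's inequality give $T(0,s)\ge2/[\pi(s+\mathbb E\sigma)]$. The identity $M(0)=1$ therefore implies

$$(A-1)K_*(u)+K_*(1)+\mathbb E\sigma\ge2g^2pAu/\pi.$$

Dividing by $A$ shows that $K(u)>0$ for $u>0$.

Fix $0<c<Q$, and evaluate Eq. (11) at a point where $K_*=c$. A neuron of rank $v$ contributes

$$F\big((A-1)\min(c,K_*(v))+c;\ (A-1)K_*(v)+K_*(1)\big).$$

Its variance diverges, so tanh may be replaced by the sign function in the limit. The Gaussian arcsine formula gives

$$c=g^2(1-p)F(c;Q)+\frac{2g^2p}\pi\int_0^1\arcsin\min\Big(\frac c{K(v)},1\Big)\,dv.$$

Letting $c\uparrow Q$ gives the stated equation for $Q$. Its solution is unique because $F(Q;Q)/Q$ is decreasing.

Both sides are absolutely continuous in $c$. Differentiating gives, for almost every $c$,

$$W(c):=1-g^2(1-p)F'(c;Q)=\frac{2g^2p}\pi\int_{\{K(v)>c\}}\frac{dv}{\sqrt{K(v)^2-c^2}}.$$

This is Abel's equation. Multiply by $c/\sqrt{c^2-k^2}$, integrate over $(k,Q)$, and use $\int_k^{k'}c\,[(c^2-k^2)(k'^2-c^2)]^{-1/2}dc=\pi/2$. The result is

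$$g^2p\,\big|\{v:K(v)>k\}\big|=\int_k^Q\frac{c\,W(c)\,dc}{\sqrt{c^2-k^2}}=\int_0^{\sqrt{Q^2-k^2}}W\big(\sqrt{k^2+y^2}\big)\,dy.$$

Since $W$ is positive and nonincreasing, the right side decreases continuously and strictly from $g^2p$ to $0$ as $k$ goes from $0$ to $Q$. This proves Eq. (15) and identifies $K$ as a unique continuous function. The convergence therefore holds for the whole family, and it is uniform by monotonicity. For $p=1$ we have $W=1$ and $Q=g^2$. ∎

### Derivation of the response to weak input (Theorem 3)

**(a)** Let $K$ be a subsequential limit from Theorem 1. Suppose that $M(u)=1$ for some $u<1$. For $u'>u$, Eqs. (13) and (S8) give

$$\varepsilon d_0\,du'\le(1-M(u'))\,dK(u')\le g^2pA\,(u'-u)\,dK(u').$$

Since $1/(u'-u)$ is not integrable, $dK$ would have infinite mass. Thus $M<1$ on $[0,1)$, and also at $1$ by Eq. (S8). By continuity $\max M<1$. Applying this within a subsequence that attains $\limsup_j\rho_j$ shows that $\limsup_j\rho_j<1$.

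Let $Y$ solve Eq. (7) with $Y_I=S_I$, and put $E=S-Y$. Telescoping gives

$$(G_\theta S)^{*n}-(G_\theta Y)^{*n}\le n\,(G_\theta S)^{*(n-1)}*(G_\theta E).$$

Hence $0\le E\le\mathcal LE$, and so $E\le\mathcal L^kE$ for every $k$. If $\rho<1$, this forces $E=0$.

**(b)** Suppose the claim fails along some sequence $\varepsilon\to0$. Choosing a suitable large $j$ for each $\varepsilon$ gives a highly heterogeneous sequence with vanishing input power that violates Theorem 2(b).

**(c)** Pass to a subsequence along which the profiles of $S_j$ and $Y_j$ converge to $K$ and $K_{12}$. Since $dK_{12}\le dK$, the function $K_{12}$ is continuous. The tuple argument of Step 3, applied to Eq. (7), gives

$$(1-M_{12})\,dK_{12}=\varepsilon\,dD_{12},\qquad M_{12}(u)=g^2\Big\langle m_\theta(u)\,F'\Big(\int_0^um_\theta\,dK_{12};\,q_\theta\Big)\Big\rangle. \tag{S13}$$

The difference $\Delta=K-K_{12}$ is nondecreasing, and $0\le M-M_{12}\le g^2A^2\Delta$. Subtracting Eq. (S13) from Eq. (13) gives

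$$(1-M)\,d\Delta=\varepsilon\,(dD_1-dD_{12})+(M-M_{12})\,dK_{12}. \tag{S14}$$

On $[0,u_0]$ the first term on the right vanishes. Since $\max M<1$, we have $\Delta(u)\le C\int_0^u\Delta\,dK$ there. Gronwall's inequality gives $\Delta(u_0)=0$, and hence

$$K(u_0)\le K_{12}(1)\le K(1).$$

If $u_0\ge u_*$, part (b) finishes the proof.

Otherwise, choose $u_1$ with $u_0<u_1<\min(u_0',u_*)$. On $(u_0,u_1)$, Eqs. (13) and (S14) give $d\Delta\ge(1-r)\,dK$. By part (b) and the strict increase of $K_*$, there is $\eta>0$ such that $\Delta(u_1)\ge\eta$ for all small $\varepsilon$.

Let $u\ge u_1$. For a neuron of rank $v>u$, the arguments of $F'$ in $M$ and $M_{12}$ differ by $A\Delta(u)\ge\eta$. For $c\ge c'\ge0$ we have $F'(c;q)-F'(c';q)\ge3f_3(q)(c-c')^2$. Since the variances are bounded,

$$1-M_{12}(u)\ge M(u)-M_{12}(u)\ge\alpha\,\eta^2(1-u),$$

with $\alpha>0$ independent of small $\varepsilon$. Near $u=1$, use instead $M_{12}\le M$ and the first bound in Eq. (S8). Together these give $1-M_{12}\ge\alpha'>0$ on $[u_1,1]$, uniformly in small $\varepsilon$.

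Equation (S13) now yields

$$K(u_0)\le K_{12}(1)\le K(u_1)+\varepsilon D_1(1)/\alpha'.$$

These bounds hold for every subsequential limit. Letting $\varepsilon\to0$ and then $u_1\downarrow u_0$ proves Eq. (16). ∎

### What happens if the range of time scales is fixed (Proposition)

In this subsection all constants are positive and depend only on $g,p,b,\gamma_0$. We take $\varepsilon_0\le1$, so the variances are bounded.

Let $\psi(\omega)=\cos(\pi\omega/2w)$ on $[-w,w]$ and $\psi=0$ elsewhere. As in Eq. (S5), $\frac12[\psi(\omega+\xi)+\psi(\omega-\xi)]\ge\frac12\psi(\omega)$ for $|\xi|\le w/2$. Integrate Eq. (6) against $\psi$, keep the terms $n=1$ and $n=3$, and divide by $\int\psi\,dS>0$. This gives

$$1\ge g^2\Big\langle\min_{[-w,w]}G_\theta\cdot\Big[f_1(q_\theta)+\tfrac12f_3(q_\theta)\,(G_\theta S)^{*2}\big([-\tfrac w2,\tfrac w2]\big)\Big]\Big\rangle. \tag{S15}$$

Letting $w\to0$ shows that $\lambda:=g^2\langle G_\theta(0)f_1(q_\theta)\rangle\le1$. Because $f_1(0)=1$, $q_\theta\le A\|S\|$ and $g>g_c$, this forces $\|S\|\ge\alpha$.

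Take $\varepsilon_0\le\alpha/4$. By Eq. (S3) and Chebyshev's inequality, $S([-2g,2g])\ge\alpha/2$. On this interval all the gains are bounded below by a positive constant. For $w\le1$, divide the interval into $O(1/w)$ pieces of length at most $w/2$. Symmetry of $S$ and the Cauchy–Schwarz inequality give

$$(G_\theta S)^{*2}([-w/2,w/2])\ge\alpha_1w.$$

Also $G_\theta(\omega)\ge G_\theta(0)(1-C_1\omega^2)$. For small $w$, Eq. (S15) thus implies $1\ge(1-C_1w^2)(\lambda+\alpha_2w)$. Fixing a sufficiently small $w$ yields $\lambda\le1-\alpha_3$.

Finally, $F''\le1$ gives, for $0\le Y\le S$,

$$\|\Psi_S(Y)\|\le(1-\alpha_3)\|Y\|+g^2A^2\|Y\|^2.$$

If $\varepsilon_0$ is small enough, the map $Y\mapsto S_I+\Psi_S(Y)$ therefore preserves the bound $\|Y\|\le2\|S_I\|/\alpha_3$. Its iterates from $Y=0$ increase to $Y_{\min}$, which satisfies the same bound. ∎
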